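# Fault-Tolerant Oblivious Network Design: A Sharp Threshold at Half the Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each source-sink pair of an undirected network must be protected against $f$ failures, and therefore reserves $f+1$ disjoint paths. The pair chooses these paths in advance, without knowing which other pairs will be active. Every edge is charged its cost times a monotone subadditive function of the traffic reserved on it. This function is the same on all edges, and it too is unknown. How close can such choices come to a centrally planned network?

We show that the answer changes abruptly with the number of failures that the planner has to survive.

- Against a planner who must survive $2f-1$ failures, for $f\ge1$, there are $n$-vertex networks on which every oblivious scheme has competitive ratio $\Omega(\sqrt n/f^{3/2})$. This holds even for a known cost function and with shared randomness.
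- Against a planner who must survive $2f$ failures, every network has an oblivious scheme with ratio $\mathrm{poly}(f,\log n)$, simultaneously for all demands and all monotone subadditive functions.

Both statements hold for edge failures and, in simple graphs, for vertex failures. For edge failures, if the planner must survive $(2+\varepsilon)f$ of them with $0<\varepsilon\le1$, the ratio is $O(\varepsilon^{-3}\log^{12}n)$, independent of $f$.

## 1 Introduction

Gupta, Hajiaghayi and Räcke [12] showed that economies of scale can be exploited without coordination. In their total-load model we have an undirected graph $G=(V,E)$ with $n$ vertices, edge costs $c_e$, and $k$ commodities $\{s_i,t_i\}$. If commodity $i$ places $y_i(e)$ units on edge $e$, the network costs

$$\sum_{e\in E}c_e\,\ell\big(y_1(e),\dots,y_k(e)\big), \tag{1.1}$$

where the *load function* $\ell$ is monotone and subadditive. They assign one path to each pair, once and for all. For every $\ell$ and every demand vector, these paths cost $O(\log^2 n)$ times the optimum.

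A single path gives no protection against failures, and cost sharing makes this worse by drawing many commodities onto the same edges. The standard remedy is to reserve $f+1$ disjoint paths for each commodity. When $\ell$ only records whether an edge is used, this is the survivable network design problem [18]. When $\ell$ is a concave function of the total traffic, it is buy-at-bulk design with protection [1].

We ask whether the disjoint paths can also be chosen obliviously. Compared with the best network offering the same protection, they cannot: the ratio is polynomial already for one failure. It is then natural to require more protection from the optimum, and we determine exactly how much more is needed. If the optimum provides $p\ge2$ disjoint paths per commodity, an oblivious scheme can provide $\lceil p/2\rceil$ of them with ratio $\mathrm{poly}(p,\log n)$. With one further path this is impossible.

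### 1.1 Our Results

Let $\mathrm{OPT}_p$ be the least value of (1.1) when each commodity sends $p$ times its demand and places at most its demand on any edge. This benchmark may be fractional. In particular, it is at most the cost of any solution with $p$ edge-disjoint paths per commodity. For $p\ge 2f+1$ we write

$$g=p-2f,\qquad \gamma=\frac{p}{p-2f}.$$

**Edge faults.** Our main theorem is the following.

**THEOREM 1.1.** *Let $f\ge0$ and $p\ge 2f+1$. Let $G$ be an undirected network in which each commodity has $p$ edge-disjoint paths. In expected polynomial time one can choose $f+1$ edge-disjoint paths for each commodity so that, for all demands and all monotone subadditive load functions, their cost is*
$$O(\gamma^3\log^{12}n)\cdot\mathrm{OPT}_p .$$

At the threshold $p=2f+1$ we have $\gamma=2f+1$. If $p\ge(2+\varepsilon)f$ with $0<\varepsilon\le1$, then $\gamma=O(1/\varepsilon)$.

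Randomness is used only to find the paths, and the adversary may inspect them before choosing the demands and $\ell$. The guarantee therefore holds at all times when commodities arrive and depart online, and nothing is ever rerouted.

**Vertex faults.** Let $\mathrm{OPT}^{\mathrm v}_p$ be the benchmark in which, additionally, a commodity sends at most its demand through any vertex other than its endpoints.

**THEOREM 1.2.** *Let $f\ge0$ and $p\ge2f+1$. Let $G$ be a simple undirected graph in which each commodity has $p$ internally vertex-disjoint paths. In expected polynomial time one can choose $f+1$ internally vertex-disjoint paths for each commodity so that, for all demands and all monotone subadditive load functions, their cost is $O((f+1)^3\gamma^3\log^{13}n)\cdot\mathrm{OPT}^{\mathrm v}_p$.*

**The threshold is sharp.** In neither theorem can $2f+1$ be replaced by $2f$.

**THEOREM 1.3.** *For every $f\ge1$ there are arbitrarily large simple graphs on which every oblivious choice of $f+1$ edge-disjoint paths per commodity has ratio $\Omega(\sqrt n/f^{3/2})$ against $\mathrm{OPT}^{\mathrm v}_{2f}$, and hence against $\mathrm{OPT}_{2f}$. This holds for the Steiner load function. It also holds for the expected cost of schemes with shared randomness.*

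**Other results.** For vertex faults, polynomial dependence on $f$ is unavoidable whenever $p=O(f)$ (Lemma 4.1). Theorem 1.1 extends to commodities with different requirements (Corollary 5.1).

We have not optimized the powers of $\log n$. For $f=0$ the bound of [12] is better than ours.

#### 1.1.1 A Note on the Proof

The algorithm is simple. We measure the distance between two vertices by the cost of joining them with $f+1$ disjoint paths, and run the scheme of [12] in this metric.

The difficulty is the lower bound on the optimum. The analysis in [12] uses the fact that a path pays for the distance it travels, so disjoint balls certify disjoint parts of the optimal cost. Our metric is not a shortest-path metric. An edge of cost zero can join vertices that are arbitrarily far apart, and one expensive edge can serve as a backup for many distant pairs.

We replace balls by *regions*: vertex sets that the optimum can leave without paying only through about $2f$ special edges, called ports. A commodity with $p$ paths must pay to leave such a region. Duality separates any two distant vertices by a range of cuts with at most $f$ unpaid edges each. Recursive cutting then produces parts with at most about $2f$ ports on average, which explains the threshold.

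A bound on the average is not enough for arbitrary $\ell$, because the parts with few ports may carry almost none of the load. If we remove those parts and cut again, the remaining terminals may break into many more groups, and no progress is made. We therefore cut in two stages. First we fix a recursive partition of most terminals, keeping for each split a whole range of cuts that realize it. Then we cut the graph repeatedly within these ranges. The groups stay intact, so their number falls geometrically.

### 1.2 Related Work

**Oblivious design.** Jia et al. [19] introduced universal Steiner trees and universal set cover. The framework of [12] was extended to $L_p$ aggregation by Englert and Räcke [9]. Polylogarithmic guarantees are also known for hop-constrained oblivious Steiner forest [16] and for universal spanning trees [3]. These schemes do not provide disjoint paths, and we know of no earlier polylogarithmic guarantee for oblivious multicommodity design with protection.

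**Protected networks.** Jain [18] gave a 2-approximation for survivable network design with edge connectivity. Antonakopoulos et al. [1] introduced buy-at-bulk design with protection. Gupta, Krishnaswamy and Ravi [14] obtained a polylogarithmic approximation for the uniform multicommodity problem with two edge-disjoint paths. Chekuri and Jain [4] list the case of three or more paths as open. Theorem 1.1 gives a bicriteria approximation for every number of paths, but does not settle that question.

An online algorithm sees the earlier requests, and so has more information than an oblivious one. For the Steiner load, Gupta, Krishnaswamy and Ravi [13] meet edge-connectivity requirements of at most $p$ in full, with ratio $\tilde O(p\log^3n)$. Dehghani et al. [8] remove the dependence on $p$ by providing about half of the required paths, which is the relaxation used here. Hajiaghayi and Seddighin [17] recently made the online connectivity loss arbitrarily small. Theorem 1.3 shows that in the oblivious setting the loss of one half cannot be reduced.

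**Multiroute cuts.** Our benchmark is a multiroute flow in the sense of Kishimoto [20]. Cuts that leave a few edges unpaid were studied in [5, 2, 21, 7, 15]. We borrow two ideas from this work.

- Region growing [11] can be applied recursively with a different dual solution for each pair, as in Barman and Chawla [2] and Guruganesh, Sanità and Swamy [15].
- Among $N$ parts formed by $N-1$ small cuts, many have a small boundary and can be peeled off. This count underlies the multiway cut algorithms of [15, Section 2], where it also gives a factor of two.

In the multiway cut problem the objects to be separated are given single vertices. Here they are groups that must be found and then kept intact, and each commodity must be accounted for at both of its ends.

We also use the padded hierarchies of [12], which rest on [10], and the reduction of Chuzhoy and Khanna [6] from vertex connectivity to element connectivity.

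### 1.3 Basic Definitions

To treat both kinds of faults with one proof, we allow a *network* to have parallel edges and free hyperedges. An edge $e$ is a set of at least two vertices, its cost is $c_e\ge0$, and $c_e=0$ whenever $|e|>2$. A reader interested only in edge faults may assume that $|e|=2$ throughout.

A path is a sequence $v_0,e_1,v_1,\dots,e_m,v_m$ of distinct vertices and distinct edges with $v_{j-1},v_j\in e_j$. We write $\delta(U)$ for the set of edges meeting both $U$ and $V\setminus U$. A set *separates* two vertices if it contains exactly one of them. Logarithms are to base two unless written $\ln$.

The commodities are distinct pairs of distinct vertices, so $2k\le n^2$. A load function is a map $\ell:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$ that is nondecreasing in each coordinate and satisfies $\ell(0)=0$ and $\ell(y+y')\le\ell(y)+\ell(y')$. The *Steiner load* equals $1$ on every nonzero vector. For a demand vector $D\in\mathbb R^k_{\ge0}$, the vector $D|_I$ agrees with $D$ on $I$ and is zero elsewhere.

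A *$p$-route solution* gives each commodity a nonnegative combination of $s_i$-$t_i$ paths of total weight $pD_i$, with weight $y_i(e)\le D_i$ on each edge $e$. Thus

$$0\le y_i(e)\le D_i,\qquad \sum_{e\in\delta(U)}y_i(e)\ge pD_i\quad\text{whenever $U$ separates $s_i$ and $t_i$.} \tag{1.2}$$

The infimum of (1.1) over these solutions is $\mathrm{OPT}_p(\ell,D)$.

An *oblivious scheme* fixes $f+1$ disjoint paths for each commodity, independently of $\ell$ and $D$. Each path carries the full demand. If $I_e$ is the set of commodities using $e$, the scheme costs

$$\mathrm{OBL}(\ell,D)=\sum_e c_e\,\ell(D|_{I_e}).$$

## 2 Network Design under Edge Faults

This section proves Theorem 1.1 in the following form.

**THEOREM 2.1.** *Let $p\ge2f+1$. Consider a network, possibly with free hyperedges, in which every commodity has $p$ edge-disjoint paths. In expected polynomial time one can find an oblivious scheme with $f+1$ edge-disjoint paths per commodity such that*
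$$\mathrm{OBL}(\ell,D)\le O(\gamma^3\log^{12}n)\cdot\mathrm{OPT}_p(\ell,D)$$
*for all load functions $\ell$ and all demands $D$.*

### 2.1 Definitions and Preliminaries

#### 2.1.1 The Bundle Metric

A *bundle* between $u$ and $v$ is an edge set $K$ with $|K\cap\delta(U)|\ge f+1$ for every $U$ separating $u$ and $v$. Define

$$d(u,v)=\frac1{f+1}\min\{c(K):K\text{ is a bundle between $u$ and }v\},$$

with $d(u,v)=\infty$ if there is no bundle. The union of a $u$-$v$ bundle and a $v$-$z$ bundle is a $u$-$z$ bundle. Hence $d$ satisfies the triangle inequality.

We will use the usual directed representation of the network. Each edge $e$ becomes an arc $e^-\to e^+$ of capacity one and cost $c_e$. For every $v\in e$ there are free arcs $v\to e^-$ and $e^+\to v$ of infinite capacity. By max-flow min-cut and integrality, $K$ is a bundle exactly when it contains $f+1$ edge-disjoint $u$-$v$ paths. Moreover, $(f+1)d(u,v)$ is the minimum cost of a flow of value $f+1$ from $u$ to $v$.

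#### 2.1.2 Padded Hierarchies

A *hierarchy* is a sequence of partitions $(\mathcal P_j)_{j_0\le j\le j_1}$, each refining the next, in which the clusters of $\mathcal P_j$ have diameter at most $2^j$. The lowest clusters have diameter zero, and any two points at finite distance share a highest cluster.

A point $v$ is *$\alpha$-padded* if, at every level $j$, its cluster contains all points within distance $\alpha2^j$ of $v$.

**LEMMA 2.1** ([12, Lemma 2.1]; see also [22]). *There is $\alpha=\Omega(1/\log n)$ such that, for every metric on at most $n$ points, one can sample in polynomial time a hierarchy in which each point is $\alpha$-padded with probability at least $3/4$.*

The lemma applies to $d$ after identifying vertices at distance zero and treating each class of vertices at finite distance separately.

### 2.2 The Routing Algorithm

Sample $O(\log n)$ hierarchies for $d$. In each sample, both ends of a given commodity are padded with probability at least $1/2$. With high probability, therefore, every commodity can be assigned to a hierarchy that pads both its ends. We check this condition and resample if it fails.

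In each hierarchy choose a representative $r(C)\in C$ for every cluster $C$. Clusters on different levels are regarded as different. If $C$ has parent $C'$, fix a cheapest bundle $K(C)$ between $r(C)$ and $r(C')$. For a cluster on level $j$,

$$c(K(C))\le(f+1)2^{j+1}. \tag{2.1}$$

Also join each vertex to the representative of its lowest cluster by a bundle of cost zero.

In its assigned hierarchy, commodity $i$ takes the free bundles at $s_i$ and $t_i$, together with $K(C)$ for every cluster $C$ that separates $s_i$ and $t_i$. These bundles form a chain from $s_i$ to $t_i$, so their union is a bundle. The commodity reserves any $f+1$ edge-disjoint paths in this union. Note that the algorithm does not use $p$.

Let $I(C)$ be the set of commodities that are assigned to the hierarchy of $C$ and are separated by $C$. Monotonicity and subadditivity give

$$\mathrm{OBL}(\ell,D)\le\sum_C c(K(C))\,\ell(D|_{I(C)}), \tag{2.2}$$

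where the sum runs over all clusters that have a parent, in all hierarchies.

### 2.3 Bands and Regions

For the rest of Section 2, fix $\ell$, $D$ and a $p$-route solution $y$. Put

$$x_e=\ell(y_1(e),\dots,y_k(e)),\qquad x(F)=\sum_{e\in F}x_e .$$

The cost of $y$ is $\sum_e c_ex_e$.

In this subsection and the next we also fix a scale $R>0$. Two vertices are *far* if their distance is at least $2R$, and a commodity is far if its ends are. A vertex set is *tight* if it contains no far pair. The length of an edge at this scale is

$$\lambda_e=\lambda_e(R)=\begin{cases}0&\text{if }c_e\le R/n,\\ \min\{c_e,R\}&\text{otherwise.}\end{cases}$$

An edge with $\lambda_e>0$ has exactly two vertices. For $B\subseteq V$ let

$$\mathrm{vol}(B)=\sum_{e\subseteq B}\lambda_ex_e .$$

**DEFINITION 2.1. (Band)** A *band of width $w$* is a family $(U_\tau,Z_\tau)_{\tau\in[0,w]}$, piecewise constant with finitely many pieces, such that:

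1. the vertex sets $U_\tau$ are nondecreasing in $\tau$;
2. each $Z_\tau$ is a set of at most $f$ edges;
3. for every edge $e$, the set $\{\tau:e\in\delta(U_\tau)\setminus Z_\tau\}$ has measure at most $\lambda_e$.

The restriction of a band to a subinterval is again a band. So is its *reversal* $(V\setminus U_{w-\tau},Z_{w-\tau})$.

Call $\tau$ *regular* if every edge of $\delta(U_\tau)\setminus Z_\tau$ has $\lambda_e>0$. All but finitely many $\tau$ are regular.

**LEMMA 2.2.** *If $u$ and $v$ are far, there is a band of width $R$ all of whose sets contain $u$ and avoid $v$.*

*Proof.* Obtain costs $c'$ from $c$ by setting to zero every cost that is at most $R/n$. A path has fewer than $n$ edges, so its cost falls by at most $R$. Hence any $f+1$ edge-disjoint $u$-$v$ paths have total $c'$-cost at least $(f+1)R$.

By minimum-cost flow duality in the directed representation, there is a potential $\pi:V\to\mathbb R$ with

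$$(f+1)\big(\pi(v)-\pi(u)\big)-\sum_e\Big(\max_e\pi-\min_e\pi-c'_e\Big)_+\ \ge\ (f+1)R. \tag{2.3}$$

If no flow of value $f+1$ exists, the dual is unbounded and such a potential again exists. Normalize $\pi(u)=0$ and put $L=\pi(v)$. Truncating $\pi$ to $[0,L]$ preserves (2.3).

For $0\le\tau<L$ let $U_\tau=\{z:\pi(z)\le\tau\}$. The edge $e$ lies in $\delta(U_\tau)$ exactly when $\tau$ lies in $J_e=[\min_e\pi,\max_e\pi)$. Choose a subinterval $X_e\subseteq J_e$ of length $(|J_e|-c'_e)_+$, and let $Z_\tau=\{e:\tau\in X_e\}$. Then (2.3) reads

$$\int_0^L\big(f+1-|Z_\tau|\big)\,d\tau\ge(f+1)R .$$

The integrand is at most $f+1$, and it is positive only when $|Z_\tau|\le f$. So the thresholds with $|Z_\tau|\le f$ form finitely many intervals of total length at least $R$.

Concatenate these intervals in order and keep a part of length $R$, extending the first and last pieces to the endpoints. In the resulting family, $e$ belongs to $\delta(U_\tau)\setminus Z_\tau$ on a set of measure at most $\min\{c'_e,R\}=\lambda_e$. □

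The next lemma is the region-growing step. We will apply it with two different weight functions.

**LEMMA 2.3.** *Consider a band of width $w$ and nonnegative vertex weights $\mu$ of total $M$, with $\mu(U_0)\ge1$ and $\mu(V\setminus U_w)\ge1$. Let $0<\varepsilon\le1$. After possibly reversing the band, there is an interval $[a,b]$ of length at least $\varepsilon w/(4\log M)$ such that*
$$\mu(U_b)\le M/2\qquad\text{and}\qquad\mu(U_b)\le(1+\varepsilon)\mu(U_a).$$

*Proof.* Reverse the band if necessary so that $\mu(U_{w/2})\le M/2$. Note that $M\ge 2$. Divide $[0,w/2]$ into $\lceil\varepsilon^{-1}\log M\rceil\le2\varepsilon^{-1}\log M$ equal intervals. If the weight grew by a factor greater than $1+\varepsilon\ge2^\varepsilon$ across each of them, it would exceed $M$. □

We now define the sets that take the place of balls. Put

$$h=2f+\lfloor g/2\rfloor,\qquad w_0=\frac{R}{64\log^2n},\qquad \kappa=\frac{24\log^2(3n)}{w_0}=O\Big(\frac{\log^4n}{R}\Big).$$

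Observe that $p-h=\lceil g/2\rceil\ge1$.

**DEFINITION 2.2. (Region)** For $B\subseteq V$ and $Z\subseteq\delta(B)$, let
$$\Phi(B,Z)=x(\delta(B)\setminus Z)+\kappa\,\mathrm{vol}(B).$$
The edges of $Z$ are called *ports*. The pair $(B,Z)$ is a *region* if $|Z|\le h$.

**LEMMA 2.4.** *If $(B,Z)$ is a region and $B$ separates every commodity in $I$, then*
$$\ell(D|_I)\le O\Big(\frac{\log n}{g}\Big)\,\Phi(B,Z).$$

*Proof.* We may assume $D_i>0$ for all $i\in I$. Let $F=\delta(B)\setminus Z$. By (1.2),

$$\sum_{e\in F}\frac{y_i(e)}{D_i}\ge p-h=\lceil g/2\rceil\qquad(i\in I),$$

and each summand lies in $[0,1]$.

Say that $F'\subseteq F$ *covers* $I$ if $\sum_{e\in F'}y_i(e)\ge D_i$ for all $i\in I$. In that case monotonicity and subadditivity give $\ell(D|_I)\le x(F')$.

Let $q=32\ln(2n)/g$. If $q\ge1$, take $F'=F$. Otherwise include each edge of $F$ in $F'$ independently with probability $q$. For each $i\in I$, the sum $\sum_{e\in F'}y_i(e)/D_i$ has mean at least $16\ln(2n)$. By the Chernoff bound it is below $1$ with probability at most $(2n)^{-2}$. So $F'$ covers $I$ with probability at least $3/4$.

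By Markov's inequality, $x(F')\le2q\,x(F)$ with probability at least $1/2$. Some choice of $F'$ has both properties. □

### 2.4 Isolating Tight Sets

The following lemma carries out the two-stage cutting described in the introduction.

**LEMMA 2.5.** *Let $(B,Z)$ be a region. Let $T\subseteq B$ be nonempty, with positive integer weights $\mu$ of total at most $n^2$. There are disjoint tight sets $T_1,\dots,T_m\subseteq T$ and regions $(B_1,Z_1),\dots,(B_m,Z_m)$ such that:*

*(a) $\mu(T_1\cup\dots\cup T_m)\ge\frac34\mu(T)$;*

*(b) $T_j\subseteq B_j\subseteq B$, and $B_j\cap T_{j'}=\emptyset$ whenever $j'>j$;*

*(c) $\sum_j\Phi(B_j,Z_j)\le O(\gamma\log n)\,\Phi(B,Z)$.*

*Proof.* **Step 1: a tree on the terminals.** We build a binary tree whose nodes are subsets of $T$, with root $T$. A tight node is a leaf.

At any other node $A$, take a far pair in $A$ and its band from Lemma 2.2. Apply Lemma 2.3 with the weights $\mu$ restricted to $A$ and with $\varepsilon=1/(8\log n)$. Let the first child of $A$ be $A\cap U_a$ and the second child be $A\setminus U_b$. Each child contains one member of the far pair, so both are nonempty. The vertices of $A\cap(U_b\setminus U_a)$ are discarded.

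Store at $A$ the band restricted to $[a,b]$. Its width is at least $w_0$. *Every* set of this band contains the first child and avoids the second.

The weight discarded at $A$ is at most $\varepsilon$ times the weight of its first child. A first child has at most half the weight of its parent, so each vertex lies in at most $\log\mu(T)\le2\log n$ first children. The total discarded weight is therefore at most $2\varepsilon\mu(T)\log n=\mu(T)/4$.

The sets $T_j$ will be the leaves, in an order chosen below. This proves (a). The tree and its bands stay fixed from now on.

**Step 2: cutting the graph for a subfamily of leaves.** Let $\mathcal L$ be any family of $N\ge1$ leaves. We partition $B$ into parts $B_P\supseteq P$, one for each $P\in\mathcal L$, by passing $B$ down the tree.

Suppose an internal node receives a set $Q$, which contains all members of $\mathcal L$ below that node. If only one of its two subtrees contains members of $\mathcal L$, pass all of $Q$ to that subtree. Otherwise choose a regular threshold $\tau$ in the stored band, and pass $Q\cap U_\tau$ and $Q\setminus U_\tau$ to the corresponding children. This second case occurs exactly $N-1$ times.

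An edge meeting both $Q\cap U_\tau$ and $Q\setminus U_\tau$ is *split* at this node. The split is *exempt* if the edge is in $Z_\tau$, and *paid* otherwise. Since $\tau$ is regular, a paid edge has $\lambda_e>0$. It therefore has exactly two vertices, both in $B$, and it is split only once.

We claim that the thresholds can be chosen so that

$$x(\text{paid edges})\le\kappa\,\mathrm{vol}(B). \tag{2.4}$$

If $\mathrm{vol}(B)=0$, every paid edge has $x_e=0$ and any regular thresholds will do. Otherwise define, for $v\in B$,

$$\omega(v)=1+\frac{n}{\mathrm{vol}(B)}\sum_{e:\ v\in e\subseteq B}\lambda_ex_e .$$

Then $\omega(B)\le3n$.

At a node where $Q$ must be cut, apply Lemma 2.3 to the stored band, with $\omega$ restricted to $Q$ and $\varepsilon=1$. Its hypothesis holds because $Q$ contains a leaf from each subtree. A reversal only exchanges the names of the two sides. We obtain an interval $[a,b]$ of length at least $w_0/(4\log 3n)$.

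An edge that would be paid at a regular $\tau\in[a,b]$ has a vertex in $Q\cap U_b$. By property 3 of a band,

$$\int_a^b x(\text{edges paid at }\tau)\,d\tau\le\frac{\mathrm{vol}(B)}{n}\,\omega(Q\cap U_b).$$

For every $\tau\in[a,b]$ we have $\omega(Q\cap U_b)\le2\omega(Q\cap U_\tau)$. Hence some regular $\tau\in[a,b]$ satisfies

$$x(\text{edges paid at }\tau)\le\frac{8\log 3n}{w_0}\cdot\frac{\mathrm{vol}(B)}{n}\cdot\omega(Q\cap U_\tau).$$

Choose this threshold. Since $\omega(Q\cap U_\tau)\le\omega(Q)/2$ and all weights are at least one, each vertex lies in at most $\log 3n$ of the sets $Q\cap U_\tau$. Their weights therefore sum to at most $3n\log 3n$. This proves (2.4).

**Step 3: counting ports.** Let $Z_P$ consist of the edges of $\delta(B_P)$ that belong to $Z$ or have an exempt split.

Consider any other edge of $\delta(B_P)$. If it meets a second part, it was paid, and it meets exactly two parts. If it meets no other part, it belongs to $\delta(B)\setminus Z$. By (2.4),

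$$\sum_{P\in\mathcal L}x(\delta(B_P)\setminus Z_P)\le x(\delta(B)\setminus Z)+2\kappa\,\mathrm{vol}(B).$$

The volumes of the parts sum to at most $\mathrm{vol}(B)$, so

$$\sum_{P\in\mathcal L}\Phi(B_P,Z_P)\le3\,\Phi(B,Z). \tag{2.5}$$

An edge that meets $j\ge2$ parts is split exactly $j-1$ times. If one of its splits is exempt, all of them are, and it contributes $j\le2(j-1)$ ports. There are at most $f(N-1)$ exempt splits in total.

An edge of $Z$ is never paid, because it has a vertex outside $B$. If it has no exempt split, it meets one part and contributes one port. Consequently

$$\sum_{P\in\mathcal L}|Z_P|\le2f(N-1)+h .$$

Call $P$ *good* if $|Z_P|\le h$, that is, if $(B_P,Z_P)$ is a region. The number of good leaves is at least

$$N-\frac{2f(N-1)+h}{h+1}=\frac{(h+1-2f)(N-1)+1}{h+1}.$$

For $N=1$ this is positive, so the only leaf is good. For $N\ge2$ use $h+1-2f\ge g/2$ and $h+1\le p$. In both cases at least $N/(4\gamma)$ leaves are good.

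**Step 4: peeling.** Begin with $\mathcal L$ equal to the family of all leaves. Perform Steps 2 and 3, output the good leaves with their regions, and delete them from $\mathcal L$. Repeat, each time starting again from the whole of $B$.

There are at most $n$ leaves, so the process ends after $O(\gamma\log n)$ rounds. Summing (2.5) over the rounds gives (c).

Number the leaves in the order in which they are output. The region of a leaf avoids all other leaves present in its round, and these include all later leaves. This gives (b). □

We use Lemma 2.5 twice. The first use shows that a region also accounts for far commodities with *both* ends inside it.

**LEMMA 2.6.** *Let $(B,Z)$ be a region, and let $I$ be a set of far commodities, each with at least one end in $B$. Then*
$$\ell(D|_I)\le O\Big(\frac{\gamma\log^3n}{g}\Big)\,\Phi(B,Z).$$

*Proof.* Lemma 2.4 handles the commodities with exactly one end in $B$. By subadditivity we may assume that all ends lie in $B$, and that $I$ is nonempty.

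Let $T$ be the set of these ends, and let $\mu(v)$ be the number of commodities of $I$ that end at $v$. Then $\mu(T)=2|I|\le n^2$. Apply Lemma 2.5.

The weight outside $\bigcup_jT_j$ is at most $|I|/2$. So the set $I'$ of commodities with both ends in $\bigcup_jT_j$ contains at least half of $I$. Each commodity in $I'$ is far, so its ends lie in different sets $T_j$ and $T_{j'}$, say with $j<j'$. Assign it to $B_j$, which separates it by (b). Lemma 2.4 and (c) yield

$$\ell(D|_{I'})\le O\Big(\frac{\log n}g\Big)\sum_j\Phi(B_j,Z_j)\le O\Big(\frac{\gamma\log^2n}{g}\Big)\Phi(B,Z).$$

Repeat with $I\setminus I'$. After $O(\log n)$ repetitions no commodity remains, and subadditivity completes the proof. □

The second use gives the lower bound on the optimum at scale $R$. For $A\subseteq V$, let $\mathrm{Far}(A)$ be the set of far commodities with an end in $A$.

**LEMMA 2.7.** *There is a partition $\mathcal A$ of $V$ into tight sets such that*
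$$\sum_{A\in\mathcal A}\ell(D|_{\mathrm{Far}(A)})\le O\Big(\frac{\gamma^2\log^9n}{gR}\Big)\sum_e\lambda_e(R)\,x_e .$$

*Proof.* Apply Lemma 2.5 to the region $(V,\emptyset)$, with $T=V$ and unit weights. Apply it again, in the same region, to the vertices left over, and continue until none remain. This takes $O(\log n)$ applications.

We obtain a partition $\mathcal A$ of $V$ into tight sets, and a region $(B_A,Z_A)$ with $A\subseteq B_A$ for each $A\in\mathcal A$. These satisfy

$$\sum_{A\in\mathcal A}\Phi(B_A,Z_A)\le O(\gamma\log^2n)\,\kappa\,\mathrm{vol}(V).$$

Apply Lemma 2.6 to each region $(B_A,Z_A)$ with $I=\mathrm{Far}(A)$, and substitute $\kappa=O(\log^4n/R)$. □

### 2.5 Analysis of the Scheme

*Proof of Theorem 2.1.* Fix one hierarchy and a level $j<j_1$. Put $R_j=\alpha2^{j-1}$, and let $\mathcal A$ be the partition from Lemma 2.7 at scale $R_j$.

Let $C\in\mathcal P_j$ and $i\in I(C)$, and let $v$ be the end of $i$ that lies in $C$. Since $v$ is padded, $C$ contains every vertex within distance $2R_j$ of $v$. The other end of $i$ is outside $C$, so $i$ is far. For the same reason, the tight set of $\mathcal A$ that contains $v$ lies inside $C$. Thus

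$$I(C)\subseteq\bigcup_{A\in\mathcal A:\ A\subseteq C}\mathrm{Far}(A).$$

Each $A$ lies inside at most one cluster of this level. By (2.1), $c(K(C))\le4(f+1)R_j/\alpha$. Lemma 2.7 now gives

$$\begin{aligned}\sum_{C\in\mathcal P_j}c(K(C))\,\ell(D|_{I(C)})&\le\frac{4(f+1)R_j}{\alpha}\sum_{A\in\mathcal A}\ell(D|_{\mathrm{Far}(A)})\\&\le O(\gamma^3\log^{10}n)\sum_e\lambda_e(R_j)\,x_e ,\end{aligned}$$

where we used $(f+1)/g\le\gamma$.

It remains to sum over the levels. Fix an edge $e$.

- The scales $R_j\le c_e$ contribute a geometric series with sum at most $2c_e$.
- At most $\log n+1$ scales satisfy $c_e<R_j<nc_e$, and each contributes $c_e$.
- The scales $R_j\ge nc_e$ contribute nothing.

Hence $\sum_j\lambda_e(R_j)\le(\log n+3)c_e$. Summing over the $O(\log n)$ hierarchies in (2.2), we obtain

$$\mathrm{OBL}(\ell,D)\le O(\gamma^3\log^{12}n)\sum_ec_ex_e .$$

The last sum is the cost of $y$, which was an arbitrary $p$-route solution. □

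## 3 Network Design under Vertex Faults

Following Chuzhoy and Khanna [6], we declare a random set of vertices reliable and protect against failures of the others. Free hyperedges represent the unreliable vertices.

*Proof of Theorem 1.2.* For $T\subseteq V$ define a network $G_T$ as follows. Replace each $v\notin T$ by one vertex $(v,e)$ for each incident edge $e$, and let $(v,e)$ take the place of $v$ in $e$. If $v$ has degree at least two, add a free edge $e_v$ consisting of all the vertices $(v,e)$. The network $G_T$ has at most $n^2$ vertices. Its commodities are those with both ends in $T$.

For such a commodity, a path of $G$ through a vertex $v\notin T$ becomes a path of $G_T$ through $e_v$. So the commodity has $p$ edge-disjoint paths in $G_T$. Likewise, a solution feasible for $\mathrm{OPT}^{\mathrm v}_p$, restricted to these commodities, becomes a $p$-route solution in $G_T$ of no greater cost.

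Apply Theorem 2.1 to $G_T$. The resulting paths cost $O(\gamma^3\log^{12}n)\cdot\mathrm{OPT}^{\mathrm v}_p$. A path that visits a vertex $(v,e)$ must use $e_v$. Hence the $f+1$ paths of a commodity project to walks in $G$ that share no edge and no vertex outside $T$.

Now sample $O((f+1)^3\log n)$ independent sets $T$, each containing every vertex independently with probability $1/(f+2)$. Fix a commodity $i$ and a set $X\subseteq V\setminus\{s_i,t_i\}$ with $|X|\le f$. A sample contains $s_i$ and $t_i$ and avoids $X$ with probability at least $1/(3(f+2)^2)$. There are at most $n^{f+2}$ choices of $(i,X)$. With high probability, each of them is served by some sample.

Let $H_i$ be the union of the walks of commodity $i$ over all samples. Delete at most $f$ elements, each an edge or a vertex other than $s_i,t_i$. Choose a sample that contains $s_i$ and $t_i$ and avoids the deleted vertices. Each deleted element meets at most one of that sample's $f+1$ walks, so one walk survives.

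By Menger's theorem, $H_i$ contains $f+1$ internally vertex-disjoint paths, and commodity $i$ reserves them. Their existence can be checked by a flow computation, and we resample if the check fails. By monotonicity and subadditivity, the total cost is at most the sum of the costs over all samples. □

## 4 Lower Bounds

The obstruction below the threshold resembles the one for universal set cover [19]. Each pair must choose between a cheap private backup and an expensive backup that could serve everyone.

*Proof of Theorem 1.3.* Fix $N\ge1$. The commodities are $\{v_{i-1},v_i\}$ for $1\le i\le N$. Besides $v_0,\dots,v_N$, the graph contains the following.

- **Lanes.** For each $1\le r\le f$, there is a path $a_0^r,b_0^r,a_1^r,b_1^r,\dots,a_N^r,b_N^r$ of free edges. Each $v_i$ is joined by free edges to $a_i^r$ and $b_i^r$.
- **Long edges.** For each $r$, there is an edge $a_0^rb_N^r$ of cost $\sqrt N$.
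- **Private routes.** For each $1\le i\le N$, there are $f$ new vertices. Each is joined to $v_{i-1}$ at cost $0$ and to $v_i$ at cost $1$.

The graph is simple and has $n\le7fN$ vertices.

Commodity $i$ has the $f$ free paths $v_{i-1},b_{i-1}^r,a_i^r,v_i$. It can complete them to $2f$ internally vertex-disjoint paths in two ways. It can add its $f$ private routes, or it can add the $f$ paths

$$v_{i-1},\,a_{i-1}^r,\dots,a_0^r,\,b_N^r,\dots,b_i^r,\,v_i .$$

Under the Steiner load, therefore, $\mathrm{OPT}^{\mathrm v}_{2f}\le f$ when one commodity is active. When all commodities are active, $\mathrm{OPT}^{\mathrm v}_{2f}\le f\sqrt N$.

Let $U_i$ consist of the vertices $v_j,a_j^r,b_j^r$ with $j<i$, together with the private vertices of commodities $1,\dots,i$. This set separates commodity $i$. Its boundary consists of $f$ lane edges, the long edges, and the unit-cost edges of commodity $i$. So any $f+1$ edge-disjoint paths for $i$ use a long edge or one of its own unit-cost edges.

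Consider any distribution over oblivious schemes. Suppose some commodity uses a long edge with probability at least $1/2$, and activate only that commodity. The expected cost is at least $\sqrt N/2$, against an optimum of at most $f$.

Otherwise activate all commodities. Each uses one of its own unit-cost edges with probability at least $1/2$. The expected cost is at least $N/2$, against an optimum of at most $f\sqrt N$.

In both cases the ratio is at least $\sqrt N/(2f)=\Omega(\sqrt n/f^{3/2})$. □

For edge faults, a constant factor of slack above the threshold removes the dependence on $f$. For vertex faults it does not.

**LEMMA 4.1.** *For all $f\ge1$ and $p\ge f+1$, there is a simple graph with $O(fp)$ vertices on which every oblivious scheme with $f+1$ internally vertex-disjoint paths per commodity has ratio $\Omega(f^{3/2}/p)$ against $\mathrm{OPT}^{\mathrm v}_p$, for the Steiner load.*

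*Proof.* Take $m=\lceil f/2\rceil$ sources with a common sink $t$. Add $p$ hubs, each joined to every source at cost $0$ and to $t$ at cost $\sqrt m$. Give each source $p$ private neighbors, each joined to that source at cost $0$ and to $t$ at cost $1$. The optimum is at most $p$ for one active source, and at most $p\sqrt m$ for all of them.

Consider the $f+1$ paths of one source. A path that enters $t$ from a private neighbor of another source passes through that other source. There are at most $m-1$ such paths. So at least $f/2$ paths enter $t$ from a hub or from the source's own private neighbors.

If some source enters $t$ from at least $f/4$ hubs, activate it alone; the scheme pays at least $f\sqrt m/4$. Otherwise activate all sources; the scheme pays at least $mf/4$. Either way the ratio is at least $f\sqrt m/(4p)$. □

## 5 Further Results

**5.1 Different requirements.** The commodities need not ask for the same protection.

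**COROLLARY 5.1.** *Let $0<\varepsilon\le1$. Suppose commodity $i$ must receive $f_i+1$ edge-disjoint paths, where $f_i\le F$. Suppose the benchmark is feasible and must give it a $p_i$-route flow, for an integer $p_i\ge\max\{1,(2+\varepsilon)f_i\}$. Then there is an oblivious scheme with ratio $O(\varepsilon^{-4}\log(F+2)\log^{12}n)$ for all demands and all monotone subadditive load functions.*

*Proof.* The commodities with $f_i=0$ form one class, for which $\gamma=1$. Divide the others into $O(\varepsilon^{-1}\log(F+2))$ classes, in each of which the values $f_i$ differ by a factor of at most $1+\varepsilon/8$.

Within such a class let $f=\max f_i$ and $p=\min p_i$. Then

$$p\ge\frac{2+\varepsilon}{1+\varepsilon/8}\,f\ge(2+\varepsilon/2)f,$$

so $p\ge 2f+1$ and $\gamma\le5/\varepsilon$.

Restrict a benchmark solution to the class and scale the flow of commodity $i$ by $p/p_i$. This gives a $p$-route solution of no greater cost. Apply Theorem 1.1 to each class, drop surplus paths, and add the bounds using subadditivity. □

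**5.2 Using edges twice.** The relaxation can also be placed on disjointness.

**COROLLARY 5.2.** *If every commodity has $p$ edge-disjoint paths, one can obliviously give each commodity $p$ paths, at most two of them through any edge, at cost $O(p^3\log^{12}n)\cdot\mathrm{OPT}_p$ for all demands and all monotone subadditive load functions.*

*Proof.* Apply Theorem 1.1 with $f=\lceil p/2\rceil-1$, so that $\gamma\le p$. Take each path twice, dropping one copy if $p$ is odd. By subadditivity the cost at most doubles. □

## 6 Open Problems

Our results locate the threshold exactly, but they do not determine the ratio above it. The exponent $12$ is probably far from the truth, and we do not know whether the $O(\log^2n)$ bound of [12] can be matched for $f\ge1$. We also do not know whether the ratio for edge faults must depend on $f$ when $p=2f+1$.

A second question concerns edges of unequal reliability. Suppose the adversary pays a different price to destroy each edge and has a total budget $f$. Is there a polylogarithmically competitive oblivious scheme against an optimum that must withstand the budget $2f$? Our proof uses the integrality of minimum-cost flow to pass from expensive bundles to wide bands, and this is no longer available when the prices differ.

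## References

[1] S. Antonakopoulos, C. Chekuri, F. B. Shepherd, and L. Zhang, *Buy-at-bulk network design with protection*, in Proc. FOCS, 2007.

[2] S. Barman and S. Chawla, *Region growing for multi-route cuts*, in Proc. SODA, 2010. arXiv:0908.0350.

[3] C. Busch, D. Q. Chen, A. Filtser, D. Hathcock, D. E. Hershkowitz, and R. Rajaraman, *One tree to rule them all: Poly-logarithmic universal Steiner tree*, in Proc. FOCS, 2023.

[4] C. Chekuri and R. Jain, *Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing*, arXiv:2404.16725, 2024.

[5] C. Chekuri and S. Khanna, *Algorithms for 2-route cut problems*, in Proc. ICALP, 2008.

[6] J. Chuzhoy and S. Khanna, *An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design*, in Proc. FOCS, 2009.

[7] J. Chuzhoy, Y. Makarychev, A. Vijayaraghavan, and Y. Zhou, *Approximation algorithms and hardness of the $k$-route cut problem*, in Proc. SODA, 2012. arXiv:1112.3611.

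[8] S. Dehghani, S. Ehsani, M. T. Hajiaghayi, V. Liaghat, and S. Seddighin, *Greedy algorithms for online survivable network design*, in Proc. ICALP, 2018.

[9] M. Englert and H. Räcke, *Oblivious routing for the $L_p$-norm*, in Proc. FOCS, 2009.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, in Proc. STOC, 2003.

[11] N. Garg, V. V. Vazirani, and M. Yannakakis, *Approximate max-flow min-(multi)cut theorems and their applications*, SIAM J. Comput., 25 (1996).

[12] A. Gupta, M. T. Hajiaghayi, and H. Räcke, *Oblivious network design*, in Proc. SODA, 2006.

[13] A. Gupta, R. Krishnaswamy, and R. Ravi, *Online and stochastic survivable network design*, in Proc. STOC, 2009.

[14] A. Gupta, R. Krishnaswamy, and R. Ravi, *Tree embeddings for two-edge-connected network design*, in Proc. SODA, 2010.

[15] G. Guruganesh, L. Sanità, and C. Swamy, *Improved region-growing and combinatorial algorithms for $k$-route cut problems*, in Proc. SODA, 2015. arXiv:1410.5105.

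[16] B. Haeupler, D. E. Hershkowitz, and G. Zuzic, *Tree embeddings for hop-constrained network design*, in Proc. STOC, 2021.

[17] M. T. Hajiaghayi and S. Seddighin, *Online survivable network design with arbitrarily small connectivity loss*, arXiv:2611.16521, 2026.

[18] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001).

[19] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram, *Universal approximations for TSP, Steiner tree, and set cover*, in Proc. STOC, 2005.

[20] W. Kishimoto, *A method for obtaining the maximum multiroute flows in a network*, Networks, 27 (1996).

[21] P. Kolman and C. Scheideler, *Towards duality of multicommodity multiroute cuts and flows: Multilevel ball-growing*, in Proc. STACS, 2011.

[22] M. Mendel and A. Naor, *Ramsey partitions and proximity data structures*, J. Eur. Math. Soc., 9 (2007).
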